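# Reverse-Engineering Exponentially Stable Nonlinear Networks as Primal-Dual Algorithms: A Linearization Principle

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine which smooth nonlinear networks with an exponentially stable equilibrium become primal-dual gradient algorithms after a quasi-local change of coordinates. Quasi-local means that dependence on distant subsystems decays exponentially, with constants that, near the equilibrium, do not depend on the size of the network. We assume uniformly smooth local couplings, uniformly stable Jacobians and graphs of subexponential growth. Such coordinates then exist if and only if a quasi-local linear transformation makes the Jacobian signature-symmetric. The representation is exact on the whole basin of attraction. It uses no extra states, has constant gains and a strongly convex-concave objective, and needs no non-resonance condition. If locality is not required, every smooth system with an exponentially stable equilibrium has such a representation, and the Jordan form of the Jacobian gives exactly the possible numbers of dual variables. The coordinates may depend on the value of a constant disturbance, which is generically unavoidable in dimension three or more. An example from congestion control illustrates the result.**

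***Index Terms*—Reverse-engineering, primal-dual gradient algorithms, nonlinear network systems, normal forms, spatial decay.**

## I. Introduction

Several large engineered networks behave like optimization algorithms. Internet congestion control maximizes an aggregate utility [2], [3], and frequency dynamics in power grids solve a load allocation problem [4]. Recovering the optimization problem from the dynamics is called reverse-engineering. It has become a common starting point for the analysis and redesign of network control [5].

Zhang, Papachristodoulou and Li [1] asked how general this phenomenon is. For linear systems in given coordinates, they characterized gradient algorithms (Class-$\mathcal O$) and primal-dual gradient algorithms (Class-$\mathcal S$). A discrete-time counterpart appears in [6]. For a nonlinear network, these tests concern only the linearization. The nonlinear terms will usually violate the symmetry that a gradient requires, so the optimization interpretation appears to be a first-order approximation.

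The goal of this paper is to show that, at an exponentially stable equilibrium, the interpretation can be made exact without giving up the spatial structure of the network.

Earlier work offers three routes to nonlinear systems. The first allows a state-dependent metric. A system with a strict Lyapunov function is a Riemannian gradient flow away from its equilibria [7], and Brooks and Maas [8] determine when a smooth metric exists at the equilibria too. Primal-dual flows with such metrics are studied in [9]. This route does not provide constant gains or locality. The second route doubles the state space, as in [10]. The third linearizes the system by a change of coordinates. This is widely possible if smoothness at the equilibrium is given up [11], but the eigenvalues are then lost. Smooth linearization [12] extends to the basin of attraction [13], [14] and to lattices with decaying interactions [15], but it requires non-resonance conditions. For example,

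$$\dot x_1=-x_1,\qquad \dot x_2=-2x_2+x_1^2$$

has no $\mathcal C^2$ linearization, and the linearizing maps of nearby systems have arbitrarily large second derivatives. Stability and locality give no protection against such resonances in a large network.

Our main observation is that resonances disappear when the target is a primal-dual algorithm instead of a linear system. The equation to be solved at each Taylor order has an explicit solution that inverts only stable Lyapunov-type operators (Lemma 3). This leads to two results.

1. Under uniform smoothness, stability and graph growth assumptions, a nonlinear network is a primal-dual algorithm in quasi-local coordinates if and only if its Jacobian is signature-symmetric in quasi-local coordinates (Theorem 1).
2. Without the locality requirement, every smooth system is a primal-dual algorithm on the basin of an exponentially stable equilibrium, and we find all possible numbers of dual variables (Theorem 2). For such equilibria, the eigenvalue test of [1] for Class-$\mathcal O$ is also the exact test for nonlinear systems, up to coordinates.

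To our knowledge these results and Lemma 3 are new. The other tools are adapted from earlier work: spatially decaying matrices [16], [22], weighted array norms [17], compatible storage functions for reciprocal systems [18], Nelson's limit formula for conjugacies [19], and cutoffs by bounded local identity maps [20].

Section II sets up the problem. Section III proves the linearization principle. Section IV classifies general systems and shows the limits of the results. Section V gives an example, and Section VI concludes.

### A. Notation

Smooth means $\mathcal C^\infty$. For a vector, $|x|$ is the maximum norm. The Euclidean and spectral norms are written $\|\cdot\|_2$. For a map $F$, $D^kF(x)$ is the array of its $k$th partial derivatives, which has $k+1$ indices. A signature matrix $\Gamma$ is a diagonal matrix with entries $\pm1$. A matrix $A$ is signature-symmetric if $\Gamma A$ is symmetric.

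## II. Problem Setup and Preliminaries

### A. Problem Setup

Consider a network, including its built-in controllers and a fixed constant disturbance,

$$\dot x=f(x),\qquad x\in\Omega\subset\mathbb R^{\mathcal I},\qquad f(0)=0. \tag{1}$$

Here $\mathcal I$ is a finite set, $\Omega$ is open and $f$ is smooth. Let $J=Df(0)$, and let $\mathcal B$ be the basin of attraction of the origin. The set $\mathcal I$ carries a pseudometric $d$. Typically, $d(i,j)$ is the graph distance between the subsystems that own $x_i$ and $x_j$.

For an array $X=(X_{i_0\cdots i_k})$ and $\mu\ge0$, define

$$\|X\|_\mu=\max_{0\le s\le k}\ \max_{i\in\mathcal I}\ \sum_{(i_0,\dots,i_k):\,i_s=i}|X_{i_0\cdots i_k}|\,e^{\mu\,\mathrm{diam}\{i_0,\dots,i_k\}}.$$

For a vector this is $|X|$. For a matrix it is the largest weighted row or column sum.

We study a family of networks (1) of arbitrary sizes. A constant is *uniform* if it is the same for all members of the family. A matrix $X$, given for each member, is *quasi-local* if $\|X\|_\mu\le C$ for some uniform $\mu>0$ and $C$.

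**Assumption 1.** *There are uniform positive constants $c(\varepsilon)$, $\rho$, $\mu_0$, $b_k$, $M$ and $\alpha$ such that:*

*(A1) $\sum_j e^{-\varepsilon d(i,j)}\le c(\varepsilon)$ for all $i$ and all $\varepsilon>0$;*

*(A2) the ball $|x|<\rho$ lies in $\Omega$, and on it $\|D^kf(x)\|_{\mu_0}\le b_k$ for all $k\ge1$;*

*(A3) $\|e^{tJ}\|_2\le Me^{-\alpha t}$ for all $t\ge0$.*

**Remark 1.** *Condition (A1) holds for subsystems of bounded dimension on graphs of uniformly polynomial growth. Given (A1), condition (A2) holds if each $f_i$ depends only on neighboring subsystems and its partial derivatives of each order are uniformly bounded on the ball. The ball is taken in the maximum norm, so all subsystems may be perturbed at once.*

Give each member a signature matrix $\Gamma$. Call coordinate $i$ primal if $\Gamma_{ii}=1$ and dual if $\Gamma_{ii}=-1$. The primal-dual gradient algorithm for a function $L$ is

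$$\dot z=-\Gamma\nabla L(z). \tag{2}$$

**Class-$\mathcal S_{\rm ql}$:** The family belongs to Class-$\mathcal S_{\rm ql}$ if there are uniform positive constants $r,\mu,a_0,C_k$ such that each member admits a smooth function $L:\mathbb R^{\mathcal I}\to\mathbb R$ and a smooth diffeomorphism $\psi$ from $\mathcal B$ onto an open subset of $\mathbb R^{\mathcal I}$, with $\psi(0)=0$, satisfying:

(S1) the change of coordinates $z=\psi(x)$ turns (1) into (2);

(S2) on all of $\mathbb R^{\mathcal I}$, $L$ is $a_0$-strongly convex in the primal coordinates and $a_0$-strongly concave in the dual coordinates, and $\|D^k\nabla L\|_\mu\le C_k$ for $k\ge1$;

(S3) the ball $|x|<r$ lies in $\mathcal B$, and on it $\|D^k\psi(x)\|_\mu\le C_k$ and $\|D^k\psi^{-1}(\psi(x))\|_\mu\le C_k$ for $k\ge1$.

**Remark 2.** *If two states $x,x'$ in this ball agree within distance $\ell$ of $i$, then $|\psi_i(x)-\psi_i(x')|\le C_1e^{-\mu\ell}|x-x'|$. The same estimate holds globally for $\partial L/\partial z_i$. Each new coordinate and each update is therefore determined, to accuracy $\delta$, by a neighborhood of radius $O(\log(1/\delta))$, whatever the size of the network.*

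### B. Preliminaries

The norm $\|\cdot\|_\mu$ has three properties.

(P1) It is unchanged when the index positions are permuted.

(P2) If $Z_{\mathbf a\mathbf b}=\sum_jX_{\mathbf aj}Y_{j\mathbf b}$, where the index tuples $\mathbf a,\mathbf b$ are not both empty, then $\|Z\|_\mu\le\|X\|_\mu\|Y\|_\mu$.

(P3) For a matrix, it bounds both the spectral norm and the operator norm induced by $|\cdot|$.

For (P2), note that $\mathrm{diam}(\mathbf a,\mathbf b)\le\mathrm{diam}(\mathbf a,j)+\mathrm{diam}(j,\mathbf b)$. If the fixed index lies in $\mathbf a$, sum over $\mathbf b$ first, and otherwise sum over $\mathbf a$ first. The spectral bound in (P3) is the Schur test.

Each term in the higher-order chain rule, or in a derivative of a matrix-vector product, is formed by the operations in (P1) and (P2). Hence the usual derivative estimates hold in this norm with constants independent of $\mathcal I$.

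We need two lemmas on linear systems.

**Lemma 1.** *Assume (A1).*

*(i) If $A$ is quasi-local and $\|e^{-tA}\|_2\le Me^{-\alpha t}$ for $t\ge0$, with uniform $M,\alpha>0$, then there are uniform $\mu,\beta,C>0$ such that*

$$\|e^{-tA}\|_\mu\le Ce^{-\beta t},\qquad t\ge0. \tag{3}$$

*(ii) If $P$ is symmetric, quasi-local and uniformly positive definite, then $P^{-1/2}$, $P^{1/2}$ and $P^{-1}$ are quasi-local.*

*Proof.* See the Appendix. □

**Lemma 2.** *Let $A$ be as in Lemma 1(i), with $\Gamma A$ symmetric. Then there are a uniform $a>0$ and a quasi-local $W$ with quasi-local inverse such that $\tilde A=WAW^{-1}$ satisfies*

$$\Gamma\tilde A=\tilde A^T\Gamma,\qquad \tilde A+\tilde A^T\succeq2aI.$$

*Proof.* See the Appendix. □

## III. Nonlinear Networks as Primal-Dual Algorithms

**Theorem 1.** *Under Assumption 1, the following statements are equivalent.*

*(i) There are quasi-local matrices $T$, with quasi-local inverses, such that $\Gamma TJT^{-1}$ is symmetric.*

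*(ii) The family belongs to Class-$\mathcal S_{\rm ql}$.*

*In that case $\psi(\mathcal B)=\mathbb R^{\mathcal I}$ if and only if every trajectory in $\mathcal B$ exists for all negative time. Moreover, suppose that the trajectory from $x$ is in the ball of (S3) at time $t_0$, and that the bounds of (A2) hold along it until then. Then the bounds of (S3) hold at $x$, with constants that depend also on $t_0$.*

**Remark 3.** *If the Jacobian passes the test of [1, Theorem 3], then $J=-\Gamma PQ$, where $Q$ is symmetric and the gain matrix $P\succ0$ commutes with $\Gamma$. When $P$ is quasi-local and uniformly positive definite, (i) holds with $T=P^{-1/2}$. No symmetry is required of the nonlinear terms. Condition (i) does not require convexity or concavity either, since these are recovered from stability.*

The proof rests on the next lemma. For a homogeneous polynomial map $g$ of degree $k$, write $\|g\|_\mu=\|D^kg\|_\mu/k!$.

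**Lemma 3.** *Let $\Gamma A$ be symmetric, let $\|A\|_\mu\le C$, and let (3) hold. For every homogeneous polynomial vector field $g$ of degree $k\ge2$, there are a homogeneous vector field $h$ of degree $k$ and a homogeneous function $V$ of degree $k+1$ such that*

$$g(x)=Dh(x)Ax-Ah(x)+\Gamma\nabla V(x). \tag{4}$$

*They satisfy $\|h\|_\mu+\|\nabla V\|_\mu\le K\|g\|_\mu$, where $K$ depends only on $k$, $C$ and $\beta$.*

*Proof.* Regard $g$ as a symmetric $k$-linear map, and associate with it the form

$$\hat g(y_0,y_1,\dots,y_k)=y_0^T\Gamma g(y_1,\dots,y_k).$$

Its coefficient array has norm $\|g\|_\mu$. If a form $U$ is symmetric in all $k+1$ arguments, then it is the form associated with $\Gamma\nabla V$, where $V(x)=U(x,\dots,x)/(k+1)$.

Let $\mathcal A_s$ be the operator on $(k+1)$-linear forms that replaces the argument $y_s$ by $Ay_s$. These operators commute. Put

$$\mathcal D_s=\sum_{l\ne s}\mathcal A_l-\mathcal A_s,\qquad s=0,\dots,k.$$

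Since $y_0^T\Gamma A=(Ay_0)^T\Gamma$, the form associated with $Dh(x)Ax-Ah(x)$ is $\mathcal D_0\hat h$. We must therefore solve

$$\hat g=\mathcal D_0\hat h+U,\qquad U\text{ fully symmetric}. \tag{5}$$

The operator $\mathcal D_0$ is singular at a resonance. However, for $s\ne l$,

$$\mathcal D_s+\mathcal D_l=2\sum_{j\ne s,l}\mathcal A_j,$$

and this sum has $k-1\ge1$ terms. By (3) and (P2), the operator norm of $e^{-t(\mathcal D_s+\mathcal D_l)}$ is at most $(Ce^{-2\beta t})^{k-1}$. Integrating over $t\ge0$ shows that $\mathcal D_s+\mathcal D_l$ has an inverse of norm at most $C^{k-1}/(2\beta(k-1))$. Define

$$\mathcal E_{sl}=\mathcal D_l(\mathcal D_s+\mathcal D_l)^{-1},\qquad\text{so that}\qquad \mathcal E_{sl}+\mathcal E_{ls}=I.$$

Let $\hat g_s$ be $\hat g$ with arguments $0$ and $s$ exchanged, with $\hat g_0=\hat g$. Set

$$U=\sum_{s=0}^k\Big(\prod_{l\ne s}\mathcal E_{sl}\Big)\hat g_s. \tag{6}$$

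The form $\hat g_s$ is symmetric in all arguments other than the $s$th. A permutation of the arguments therefore only permutes the summands of (6), so $U$ is fully symmetric.

Every summand with $s\ge1$ contains the factor $\mathcal E_{s0}=\mathcal D_0(\mathcal D_0+\mathcal D_s)^{-1}$. For the remaining summand, $\mathcal E_{0s}=I-\mathcal E_{s0}$ gives the telescoping identity

$$I-\prod_{l=1}^k\mathcal E_{0l}=\sum_{s=1}^k\mathcal E_{s0}\prod_{1\le l<s}\mathcal E_{0l}.$$

Consequently $\hat g-U=\mathcal D_0X$, where

$$X=\sum_{s=1}^k(\mathcal D_0+\mathcal D_s)^{-1}\Big[\Big(\prod_{1\le l<s}\mathcal E_{0l}\Big)\hat g_0-\Big(\prod_{l\ne0,s}\mathcal E_{sl}\Big)\hat g_s\Big]. \tag{7}$$

Let $\hat h$ be the average of $X$ over all permutations of the arguments $1,\dots,k$. This averaging commutes with $\mathcal D_0$ and fixes $\hat g-U$, so (5) holds. Every operator in (6) and (7) is bounded in terms of $k$, $C$ and $\beta$, which gives the estimate. □

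*Proof of Theorem 1.* Necessity. If (ii) holds, differentiate $D\psi(x)f(x)=-\Gamma\nabla L(\psi(x))$ at the origin. With $T=D\psi(0)$ this gives $\Gamma TJT^{-1}=-\nabla^2L(0)$, which is symmetric. Both $T$ and $T^{-1}$ are quasi-local by (S3).

Sufficiency. We construct $\psi$ and $L$ in four steps. All constants below are uniform.

**Step 1): Normalize the linear part**

Apply $T$, and then the matrix $W$ that Lemma 2 provides for $-TJT^{-1}$. Linear changes that are quasi-local in both directions preserve Assumption 1 and the desired conclusion, after adjusting the constants. We may thus write the network as $\dot x=-F(x)$, where $A=DF(0)$ satisfies

$$\Gamma A=A^T\Gamma,\qquad A+A^T\succeq2aI.$$

By Lemma 1, we can fix $\mu>0$ for which both (3) and the bounds of (A2) hold. This $\mu$ is used for the rest of the proof, and we drop it from the notation.

**Step 2): Match the Taylor series**

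We seek formal series

$$\chi(x)=x+\sum_{k\ge2}h_k(x),\qquad Y(z)=Az+\sum_{k\ge2}\Gamma\nabla V_k(z),$$

with $h_k$ and $\nabla V_k$ homogeneous of degree $k$, such that $D\chi\,F=Y\circ\chi$. The terms of degree $k$ in this equation are

$$g_k+Dh_k(x)Ax-Ah_k=\Gamma\nabla V_k.$$

Here $g_k$ is a finite sum of compositions and products of the Taylor terms of $F$ and of the $h_j$ and $\nabla V_j$ with $j<k$. Lemma 3, applied to $g_k$, solves this equation with $h_k=-h$ and $V_k=V$. By induction and (P2), $\|h_k\|$ and $\|\nabla V_k\|$ have uniform bounds for each $k$.

**Step 3): Construct the objective**

The series need not converge, so we use Borel's construction with a cutoff that acts on each coordinate separately. Fix a smooth, compactly supported $\sigma:\mathbb R\to\mathbb R$ with $\sigma(t)=t$ for $|t|\le1$. Define $s_\varepsilon(z)_i=\varepsilon\sigma(z_i/\varepsilon)$. The derivatives of $s_\varepsilon$ are diagonal arrays, so $\|D^js_\varepsilon\|\le C_j\varepsilon^{1-j}$ for $j\ge0$. Homogeneity and the chain rule then give, on all of $\mathbb R^{\mathcal I}$,

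$$\|D^j(h_k\circ s_\varepsilon)\|+\|D^j\nabla(V_k\circ s_\varepsilon)\|\le C_{k,j}\,\varepsilon^{k-j},\qquad j\ge0. \tag{8}$$

Let $\delta=\min\{1/4,a/2\}$. Choose $\varepsilon_k>0$ so that the right side of (8) is at most $\delta2^{-k}$ for all $j<k$. From now on, let

$$\chi(x)=x+\sum_{k\ge2}h_k(s_{\varepsilon_k}(x)),\qquad L(z)=\tfrac12z^T\Gamma Az+\sum_{k\ge2}V_k(s_{\varepsilon_k}(z)),\qquad Y=\Gamma\nabla L.$$

The terms vanish at the origin, and by (8) the series converge locally uniformly with all derivatives. Every derivative of $\chi$ and $Y$ of order at least one is uniformly bounded on $\mathbb R^{\mathcal I}$. Also,

$$\|D\chi-I\|\le\delta,\qquad\|DY-A\|\le\delta.$$

By (P3),

$$DY+DY^T\succeq aI. \tag{9}$$

The Hessian of $L$ is $\Gamma DY$. By (9), its primal diagonal block is at least $(a/2)I$ and its dual diagonal block is at most $-(a/2)I$. This proves (S2).

Each $s_\varepsilon$ is the identity near the origin, so $\chi$ and $Y$ have the Taylor series found in Step 2. All derivatives of the remainder

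$$R(x)=Y(\chi(x))-D\chi(x)F(x)$$

therefore vanish at the origin. Each is uniformly bounded on $|x|<\rho$. Taylor's formula and (P2) give

$$\|D^jR(x)\|\le C_{j,N}|x|^N\qquad\text{for all }j,N\ge0\text{ and }|x|<\rho. \tag{10}$$

**Step 4): Remove the remainder**

Let $\varphi^t$ be the flow of $-F$ and $\eta^t$ the flow of $-Y$. The latter exists for all real $t$ because $Y$ is globally Lipschitz.

We have $|F(x)-Ax|\le C|x|^2$ on $|x|<\rho$. Together with (3), variation of constants gives a uniform $r>0$ such that trajectories from $|x|<r$ stay in $|x|<\rho$ and satisfy

$$|\varphi^t(x)|\le Ce^{-\beta t/2}|x|. \tag{11}$$

Let $\Lambda>0$ bound $\|DY\|$ everywhere and $\|DF\|$ on $|x|<\rho$. For $t\ge0$ and $j\ge1$,

$$\|D^j\varphi^t(x)\|+\|D^j\eta^{\pm t}(z)\|\le C_je^{j\Lambda t}\qquad(|x|<r,\ z\in\mathbb R^{\mathcal I}). \tag{12}$$

For $j=1$ this is Gronwall's inequality. For $j\ge2$, the $j$th variational equation is forced by products of lower derivatives whose orders add up to $j$, and (12) follows by induction.

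Define $\psi_t=\eta^{-t}\circ\chi\circ\varphi^t$ on $\mathcal B$. Since $Y(\eta^{-t}(y))=D\eta^{-t}(y)Y(y)$,

$$\partial_t\psi_t(x)=D\eta^{-t}\big(\chi(\varphi^t(x))\big)\,R(\varphi^t(x)). \tag{13}$$

Differentiate (13) $j$ times in $x$, for $|x|<r$. Each resulting term has one factor $D^iR(\varphi^t(x))$ with $i\le j$. By (12), the other factors together are at most $C_je^{c_jt}$ for some constant $c_j$. Hence (10) and (11) give

$$\|D^j\partial_t\psi_t(x)\|\le C_{j,N}\,e^{(c_j-N\beta/2)t}|x|^N.$$

For each $j$ we may take $N\ge1$ with $N\beta/2>c_j$. It follows that $\psi=\lim_{t\to\infty}\psi_t$ exists on $|x|<r$, is smooth there, and satisfies

$$\|D^j(\psi-\chi)(x)\|\le C_j|x|,\qquad j\ge0.$$

In particular $\psi(0)=0$. Decrease $r$ so that $\|D\psi-I\|\le1/2$ on the ball. Then $\psi$ is injective there, and the Neumann series gives $\|(D\psi)^{-1}\|\le2$. Differentiating $\psi^{-1}\circ\psi=\mathrm{id}$ bounds the higher derivatives of $\psi^{-1}$. This proves (S3).

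Every trajectory in $\mathcal B$ eventually stays in the ball. The identity $\psi_{t+s}=\eta^{-s}\circ\psi_t\circ\varphi^s$ thus shows that the limit exists on all of $\mathcal B$, and that

$$\psi=\eta^{-s}\circ\psi\circ\varphi^s,\qquad s\ge0. \tag{14}$$

By (14), $\psi$ is a smooth local diffeomorphism on $\mathcal B$. If $\psi(x)=\psi(x')$, then $\varphi^s(x)$ and $\varphi^s(x')$ have the same image, and both lie in the ball for large $s$. Hence $x=x'$. So $\psi$ is a diffeomorphism onto an open set, and (14) is (S1).

It remains to prove the last two assertions. By (9), every trajectory of $\eta$ tends to the origin. For any $z$, we therefore have $\eta^s(z)=\psi(y)$ for some $s\ge0$ and $y\in\mathcal B$. If backward trajectories exist, then $z=\psi(\varphi^{-s}(y))$, so $\psi$ is onto. Conversely, if $\psi$ is onto, then $\psi^{-1}\circ\eta^{-s}\circ\psi$ supplies the backward trajectories.

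Finally, suppose that the bounds of (A2) hold along a trajectory up to time $t_0$. Then (12) holds along it up to that time. The matrix $(D\varphi^{t_0})^{-1}$ is also bounded, because it solves the adjoint variational equation. Applying (14) with $s=t_0$ gives the stated bounds. □

The construction is also smooth in parameters such as a constant disturbance $w$, even where the eigenvalues pass through resonances.

**Corollary 1.** *Fix $\mathcal I$ and $\Gamma$. Let $f(x,w)$ and the invertible matrix $T(w)$ be smooth for $w$ in an open set $\mathcal W$. Suppose that $f(0,w)=0$, that $J(w)$ is Hurwitz, and that $\Gamma T(w)J(w)T(w)^{-1}$ is symmetric. Then, on any relatively compact open subset of $\mathcal W$, $\psi$ and $L$ can be chosen jointly smooth in the state and $w$.*

*Proof.* Take $d\equiv0$. Assumption 1 holds by compactness. The matrix $W$ constructed in the Appendix and the solutions (6)–(7) depend smoothly on $w$. In Step 3, choose $\varepsilon_k$ independent of $w$, and small enough that the bound $\delta2^{-k}$ also covers mixed derivatives of total order less than $k$. Then (10) holds for mixed derivatives. The mixed derivatives of the flows in (13) grow at most exponentially in $t$, by Gronwall's inequality. The limit in Step 4 therefore converges with all mixed derivatives. □

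## IV. Which Systems Are Optimization Algorithms

We now drop the locality requirement and consider a single system of dimension $n$. Let $o(J)$ be the number of Jordan blocks of $J$ that have a real eigenvalue and odd size. Define

$$\nu(J)=\frac{n-o(J)}2.$$

If $J$ is diagonalizable over $\mathbb C$, this is the number of conjugate pairs of non-real eigenvalues.

**Theorem 2.** *Let $f$ be smooth on an open subset of $\mathbb R^n$, with $f(0)=0$ and $J=Df(0)$ Hurwitz. Let $\Gamma$ have $m$ negative entries. The following statements are equivalent.*

*(i) $\nu(J)\le m\le n-\nu(J)$.*

*(ii) A smooth diffeomorphism from the whole basin $\mathcal B$ onto an open subset of $\mathbb R^n$ turns (1) into (2), where $L$ is smooth and strongly convex-concave on $\mathbb R^n$ and has a Lipschitz gradient.*

*(iii) A $\mathcal C^1$ diffeomorphism near the origin turns (1) into (2) for some $L\in\mathcal C^2$.*

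*In particular, (ii) always holds with $m=\lfloor n/2\rfloor$.*

*Proof.* We use the canonical form for a real matrix that is self-adjoint in an indefinite inner product [21, Ch. 6]. Let $S$ be real, symmetric and invertible, with $SJ$ symmetric. Then there is a real basis in which $J$ is in real Jordan form and the form $S$ is block diagonal with the same block sizes. Each block of $S$ is plus or minus the reversal matrix, which has ones on the antidiagonal. Conversely, every such choice of signs makes $SJ$ symmetric.

A block of $S$ of size $2k$ has $k$ negative eigenvalues. A block of size $2k+1$ has $k$ or $k+1$, according to its sign. Real Jordan blocks of non-real eigenvalues have even size. Hence (i) holds exactly when there is such an $S$ with $m$ negative eigenvalues. By Sylvester's law of inertia we can write $S=T^T\Gamma T$. So (i) holds exactly when $\Gamma TJT^{-1}$ is symmetric for some invertible $T$.

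(i)⇒(ii). Apply Theorem 1 to the family with this one member and $d\equiv0$. Assumption 1 holds, and every matrix is quasi-local.

(ii)⇒(iii) is immediate.

(iii)⇒(i). Differentiate the conjugacy between the two flows at the origin. With $T=D\psi(0)$, this gives $Te^{tJ}T^{-1}=e^{-t\Gamma\nabla^2L(\psi(0))}$. Therefore $\Gamma TJT^{-1}$ is symmetric. □

The case $m=0$ is the nonlinear counterpart of [1, Theorem 2].

**Corollary 2.** *On the basin of an exponentially stable equilibrium, a smooth system is smoothly conjugate to the Euclidean gradient flow of a strongly convex function if and only if its Jacobian at the equilibrium is diagonalizable with real eigenvalues.*

The next proposition shows that locality is a real restriction, that marginal stability does not suffice, and that the coordinates must in general depend on the disturbance.

**Proposition 1.**

*(i) The one-way rings $\dot x_i=-2x_i+x_{i-1}$, $i\in\mathbb Z/n\mathbb Z$, $n\ge3$, satisfy Assumption 1. They do not belong to Class-$\mathcal S_{\rm ql}$ for any choice of signature matrices.*

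*(ii) The planar system $\dot x=(1+\|x\|_2^2)(-x_2,x_1)^T$ has its linearization in Class-$\mathcal S$. No homeomorphism near the origin turns it into (2) with a convex-concave $L$.*

*(iii) Let $n\ge3$. For large $k$, consider pairs of vector fields $(f_0,f_1)$ whose Taylor polynomials of order $k$ at the origin avoid a certain nowhere dense set. For such a pair, no single smooth local diffeomorphism and signature matrix put $f_0+wf_1$ in the form (2) for two different values of $w$.*

*Proof.* (i) Here $J=-2I+Z$, where $Z$ is the cyclic shift, so Assumption 1 holds. Suppose that condition (i) of Theorem 1 holds. Then $S=T^T\Gamma T$ and $S^{-1}$ are quasi-local, and $SZ=Z^TS$. This equation says that $S_{ij}$ depends only on $i+j$ modulo $n$. Each value of $i+j$ is attained by a pair at distance at least $n/2-1$. Thus $\|S\|_2\le Cne^{-\mu(n/2-1)}$, which tends to zero. This contradicts the bound on $S^{-1}$.

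(ii) The linearization is (2) with $L=x_1x_2$ and $\Gamma=\mathrm{diag}\{1,-1\}$. Convex-concave primal-dual flows are nonexpansive. A conjugacy would therefore make the forward flow maps equicontinuous on a small closed disc. But points on arbitrarily close circles rotate at different speeds, and eventually lie on opposite sides of the origin.

(iii) If two values of $w$ are possible, then by linearity

$$f_l=-(D\psi)^{-1}\Gamma(D\psi)^{-T}\nabla U_l,\qquad l=0,1,$$

for some functions $U_0,U_1$. The order-$k$ Taylor coefficients of $(f_0,f_1)$ are then rational functions of the order-$(k+1)$ coefficients of $(\psi,U_0,U_1)$. There are $2n\binom{n+k}{n}$ of the former and $(n+2)\binom{n+k+1}{n}$ of the latter. Since $2n>n+2$, the first number is larger for large $k$. The attainable coefficients, over the finitely many $\Gamma$, form a semialgebraic set of positive codimension, which is nowhere dense. □

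## V. A Practical Example

Consider the delay-free fluid model of TCP Reno [3]. Source $i$ has rate $x_i$ and round-trip time $\tau_i$. Link $l$ marks packets independently with probability $1-e^{-p_l}$. Let $H$ be the routing matrix, and put $y=Hx$ and $q=H^Tp$. The end-to-end marking probability of source $i$ is then $1-e^{-q_i}$. With a first-order averaging law at each link, the network is

$$\dot x_i=\frac{e^{-q_i}}{\tau_i^2}-\frac12(1-e^{-q_i})x_i^2,\qquad \dot p_l=g_l(y_l)-p_l. \tag{15}$$

The usual optimization interpretation approximates the end-to-end probability by a sum over links. We keep the exact expression.

Suppose that some source $i$ uses two links $l$ and $l'$. Then (15) cannot be put in the form (2) by changing each variable separately. Such a change would make the mixed partial derivatives of $L$ agree only if

$$-m_i(x_i)\,e^{-q_i}\Big(\frac1{\tau_i^2}+\frac{x_i^2}2\Big)=m_l(p_l)\,g_l'(y_l)$$

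for some nonvanishing functions $m_i$ and $m_l$. The left side varies with $p_{l'}$ and the right side does not.

Now take a family of networks (15) whose source-link graphs satisfy (A1). Suppose that each has an equilibrium at which all $\tau_i$, $x_i^*$, $p_l^*$ and $g_l'(y_l^*)$ lie in one fixed compact subset of $(0,\infty)$. Suppose also that the $g_l$ are smooth, with derivatives of each order uniformly bounded on bounded sets. After shifting the equilibrium to the origin, (A2) holds. Define

$$\kappa_i=e^{-q_i^*}\Big(\frac1{\tau_i^2}+\frac{(x_i^*)^2}2\Big),\qquad\gamma_l=g_l'(y_l^*),\qquad\theta_i=(1-e^{-q_i^*})x_i^*.$$

With $T=\mathrm{diag}\{\kappa_i^{-1/2},\gamma_l^{-1/2}\}$ and $B=\mathrm{diag}\{\gamma_l^{1/2}\}\,H\,\mathrm{diag}\{\kappa_i^{1/2}\}$,

$$TJT^{-1}=\begin{bmatrix}-\mathrm{diag}\{\theta_i\}&-B^T\\ B&-I\end{bmatrix}.$$

The symmetric part of this matrix is uniformly negative definite, which gives (A3). Its product with $\Gamma=\mathrm{diag}\{I,-I\}$ is symmetric, which gives condition (i) of Theorem 1.

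Hence, on its whole basin of attraction, (15) is exactly a constant-gain primal-dual algorithm for a strongly convex-concave function. There is one primal variable per source and one dual variable per link. In a neighborhood of the equilibrium whose radius is independent of network size, each new variable depends only exponentially weakly on distant rates and prices.

## VI. Conclusion and Future Work

We have shown that reverse-engineering a smooth system at an exponentially stable equilibrium reduces to a question about its Jacobian. Stability alone makes the system a primal-dual algorithm in some coordinates, and the Jordan form determines the possible numbers of dual variables. Under Assumption 1, the coordinates and the algorithm can be quasi-local exactly when the Jacobian is signature-symmetric in quasi-local coordinates.

These results concern the reverse-engineering half of the framework in [1]. They do not by themselves extend its retrofit to nonlinear plants, because the new coordinates need not preserve the input channels. Proposition 1(iii) shows that such an extension requires more structure, and identifying that structure is the natural next problem. Other open cases include continua of equilibria and graphs of exponential growth.

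## Appendix

*Proof of Lemma 1:* (i) Let $\|A\|_{\mu_1}\le b$, and note that $M\ge1$. By (P2), $\|e^{-tA}\|_{\mu_1}\le e^{bt}$. Each entry of $e^{-tA}$ therefore satisfies two bounds:

$$|(e^{-tA})_{ij}|\le e^{bt-\mu_1d(i,j)},\qquad|(e^{-tA})_{ij}|\le Me^{-\alpha t}.$$

Take their geometric mean with weights $\vartheta=\alpha/(2\alpha+2b)$ and $1-\vartheta$. This gives

$$|(e^{-tA})_{ij}|\le Me^{-\alpha t/2}e^{-\vartheta\mu_1d(i,j)}.$$

By (A1), estimate (3) holds with $\mu=\vartheta\mu_1/2$, $\beta=\alpha/2$ and $C=Mc(\mu)$.

(ii) Apply (i) to $P$, and use $P^{-1/2}=\pi^{-1/2}\int_0^\infty t^{-1/2}e^{-tP}dt$. The matrices $P^{1/2}=PP^{-1/2}$ and $P^{-1}=(P^{-1/2})^2$ are then quasi-local by (P2). □

*Proof of Lemma 2:* Let $P=\int_0^\infty e^{-tA^T}e^{-tA}dt$. By Lemma 1, $P$ is quasi-local, and $P\succeq I/(2\|A\|_2)$. Since $A^TP+PA=I$, there is a uniform $a>0$ for which $P$ belongs to

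$$\mathcal K=\{X\succ0:\ A^TX+XA\succeq2aX\}.$$

The set $\mathcal K$ is convex. Its defining inequality is equivalent to

$$AX^{-1}+X^{-1}A^T\succeq2aX^{-1}, \tag{16}$$

so $\mathcal K$ is also closed under harmonic means. Multiplying (16) by $\Gamma$ on both sides and using $\Gamma A=A^T\Gamma$ shows that the involution $\iota(X)=\Gamma X^{-1}\Gamma$ maps $\mathcal K$ to itself.

Start from $X_0=P$ and $X_0'=\iota(P)$, and iterate

$$X_{k+1}=\tfrac12(X_k+X_k'),\qquad X_{k+1}'=2\big(X_k^{-1}+(X_k')^{-1}\big)^{-1}.$$

All iterates lie in $\mathcal K$, and $X_k'=\iota(X_k)$ by induction. Diagonalizing $X_0$ and $X_0'$ by one congruence reduces the iteration to the scalar arithmetic-harmonic iteration. Both sequences therefore converge to the geometric mean

$$G=P^{1/2}\big(P^{-1/2}\iota(P)P^{-1/2}\big)^{1/2}P^{1/2}.$$

It follows that $G\in\mathcal K$ and $\Gamma G\Gamma=G^{-1}$.

Put $W=G^{1/2}$. Repeated use of Lemma 1(ii) shows that $W$ and $W^{-1}$ are quasi-local. Uniqueness of positive definite square roots gives $\Gamma W\Gamma=W^{-1}$. Hence $\Gamma\tilde A=W^{-1}(\Gamma A)W^{-1}$ is symmetric, and

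$$\tilde A+\tilde A^T=W^{-1}(GA+A^TG)W^{-1}\succeq2aI.\qquad\square$$
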